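\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\defin}{\triangleq}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A One-Cycle Proof of the Network Flow Algorithm\\
for Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm of Mairal, Jenatton, Obozinski and Bach for the proximal
operator of a sum of $\ell_\infty$-norms over overlapping groups. It alternates
a projection with a maximum flow and splits a network along minimum cuts. Its
correctness has been derived from primal-dual optimality conditions and from
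submodular analysis. We show that a single exchange suffices. If an optimal
flow crossed the cut, one cycle of its difference with the maximum flow would
move that flow and the projection toward each other, and would lower the sum of
two costs that are both minimal. This gives a short, self-contained proof that
the algorithm is exact and polynomial. The same proof covers simplified graphs,
every choice of minimum cut, and the improved projection step.

\medskip\noindent
\textbf{Key-words:} structured sparsity, proximal operator, minimum cut,
exchange argument
\end{abstract}

\section{Introduction}
A sum of norms over groups of variables is a standard way to prescribe which
coefficients of a linear model should vanish together~\cite{zhao,jenatton}.
Proximal methods~\cite{beck} handle such a penalty well, provided that its
proximal operator can be evaluated. For $\ell_\infty$-norms and arbitrary
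overlapping groups, Mairal, Jenatton, Obozinski and Bach~\cite{mairal} showed
that a divide-and-conquer flow algorithm evaluates it exactly in polynomial
time.

The delicate point of their theorem is that the algorithm deletes the arcs
crossing a minimum cut and never restores them. The original proof justifies
this by comparing the residuals on each side of the cut with a common
threshold. The algorithm was later recognized~\cite{mairal2} as an instance of
the decomposition method for polymatroids~\cite{fujishige80,groenevelt}. The
shortest proof of that method known to us~\cite[Section~9.1]{bach} obtains the
same comparison from the theory of parametric submodular minimization.

The contributions of this note are as follows:
\begin{itemize}
\item It justifies the deletion by one exchange along one cycle
(Lemma~\ref{lem:cycle}). The argument treats both sides of the cut at once,
and it uses no threshold, multiplier or submodular function.
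\item It deduces the full theorem of~\cite{mairal}, for canonical and
equivalent graphs alike, and with either projection step. Flow decomposition
and the max-flow/min-cut theorem are the only structural results assumed.
\item It adds a direct proof for the companion algorithm that evaluates the
dual norm.
\end{itemize}
The algorithms and their guarantees are due to~\cite{mairal}; our contribution
is the proof.

\section{Structured Sparsity and the Proximal Problem}
Let $\GG$ be a family of non-empty subsets of $\{1,\dots,p\}$ that covers this
set, and let $(\eta_g)_{g\in\GG}$ be positive weights. The norm of interest is
\[
  \Omega(w)\defin\sum_{g\in\GG}\eta_g\max_{j\in g}|w_j| .
\]
Given $u\in\Real^p$ and $\lambda>0$, the \emph{proximal problem} is
\begin{equation}\label{eq:prox}
  \min_{w\in\Real^p}\ \tfrac12\|u-w\|_2^2+\lambda\Omega(w).
\end{equation}
It is strongly convex and so has a unique solution. Since $\Omega$ ignores
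signs, changing the sign of $u_j$ only changes the sign of the $j$-th entry of
the solution. We therefore assume $u\ge0$ throughout.

\section{The Min-Cost Flow Formulation}
We first define a class of graphs that is closed under the operations of the
algorithms. We then state the results, whose proofs are in the appendices.

\subsection{Graph Model}
A \emph{network} $G=(V,E,s,t)$ has a source $s$, a sink $t$, and a finite set
$V$ of other vertices, partitioned into \emph{variables} $V_u$ and
\emph{groups} $V_{gr}$. Its arcs are of three kinds:
\begin{itemize}
\item a \emph{source arc} $(s,g)$ of capacity $\lambda\eta_g$ for each
$g\in V_{gr}$;
\item a \emph{sink arc} $(j,t)$ of infinite capacity for each $j\in V_u$;
\item any set of \emph{inner arcs} between vertices of $V$, of infinite
capacity.
\end{itemize}
Deleting vertices of $V$ from a network leaves a network.

A \emph{flow} $\xi$ is a non-negative function on the arcs that respects the
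capacities and is conserved at every vertex of $V$. Its \emph{sink vector}
$\bar\xi\in\Real^{V_u}$ lists its values on the sink arcs. Its cost is
$f(\bar\xi)$, where
\[
  f(y)\defin\tfrac12\sum_{j\in V_u}(u_j-y_j)^2 .
\]
The set $K$ of all sink vectors is a non-empty bounded polyhedron, so $f$ has a
unique minimizer on $K$. We call it the \emph{optimal sink vector}, and we call
a flow \emph{optimal} if it has this sink vector.

A network \emph{represents} $\GG$ if $V_u=\{1,\dots,p\}$, $V_{gr}=\GG$, and
there is a directed path from a group $g$ to a variable $j$ exactly when
$j\in g$. The canonical graph of~\cite{mairal}, whose inner arcs are the pairs
$(g,j)$ with $j\in g$, represents $\GG$. So do all the graphs that are called
equivalent to it there. The following duality, due to~\cite{jenatton3,mairal},
is reproved in Appendix~\ref{app:dual}.

\begin{lemma}[From flows to the proximal problem]\label{lem:dual}
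If $G$ represents $\GG$ and $x$ is its optimal sink vector, then $u-x$ solves
problem~\eqref{eq:prox}.
\end{lemma}

\subsection{Computation of the Proximal Operator}
Algorithm~\ref{alg:prox} is the procedure of~\cite{mairal}. On the current
network, it replaces $K$ by the simpler set
\[
  R\defin\Big\{y\in\Real^{V_u}:\ 0\le y\le b,\quad
  \sum_{j\in V_u}y_j\le\lambda\sum_{g\in V_{gr}}\eta_g\Big\}.
\]
The basic version takes $b_j=+\infty$, and its first step is then the
projection of $u$ onto an $\ell_1$-ball.\footnote{The pseudo-code
of~\cite{mairal} leaves the constraint $y\ge0$ implicit. The analysis there
treats this step as a projection onto the $\ell_1$-ball, and the entries of the
result must be non-negative since they serve as capacities.}
The \emph{improved projection step} takes $b_j=\lambda\sum_{g\ni j}\eta_g$.
All flow starts on the source arcs, and the flow that reaches $j$ starts at
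groups containing $j$. Hence $K\subseteq R$ in both versions, and this is all
that the correctness proof needs to know about $b$.

\begin{algorithm}[ht]
\caption{Proximal operator, after \cite{mairal}.}\label{alg:prox}
Take a network $G$ that represents $\GG$, and return
$u-\texttt{computeFlow}(G)$.

\smallskip
\textbf{Function} \texttt{computeFlow}$(G)$
\begin{algorithmic}[1]
\STATE $\gamma\leftarrow\argmin_{y\in R}f(y)$.
\STATE Find a maximum flow $\varphi$ when each sink arc $(j,t)$ is temporarily
given capacity $\gamma_j$.
\STATE If $\bar\varphi=\gamma$, return $\gamma$.
\STATE Find a minimum cut $(\{s\}\cup V^+,\,V^-\cup\{t\})$ for the capacities
of line~2. Let $G^+$ and $G^-$ be the networks induced by $V^+$ and $V^-$.
\STATE Return the concatenation of \texttt{computeFlow}$(G^+)$ and
\texttt{computeFlow}$(G^-)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Mairal et al.~\cite{mairal}, Propositions 1 and 2]
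\label{thm:main}
Let $G$ be any network that represents $\GG$. With either projection step, and
for any choice of maximum flows and minimum cuts, Algorithm~\ref{alg:prox}
returns the solution of problem~\eqref{eq:prox}. It makes at most $2|V|-1$
calls to \textup{\texttt{computeFlow}} and can be run in $O(|V|^4)$ arithmetic
operations.
\end{theorem}

The idea of the proof is to play two minimizers against each other: the optimal
sink vector $x$, which is best in $K$, and the projection $\gamma$, which is
best in $R$. Suppose that an optimal flow uses an arc from $V^-$ to $V^+$. This
arc lies on a cycle of the difference between that flow and $\varphi$. The cut
leaves the cycle only one way back into $V^-$, namely through a variable $k$
with $x_k<\gamma_k$. Pushing along the cycle then moves $x$ toward $\gamma$
inside $K$, while the opposite displacement moves $\gamma$ toward $x$ inside
$R$. By strict convexity one of the two costs drops, which is impossible.
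Appendix~\ref{app:prox} gives the details.

\paragraph{Relation to earlier proofs.}
The proof in~\cite{mairal} checks the optimality conditions
of~\cite{jenatton3} by induction. To merge the conditions of the two halves, it
partitions $V^+$ into four sets and bounds the residuals there from above. It
then appeals to an analogous argument on $V^-$, and treats equivalent graphs
separately.

The decomposition method of Fujishige~\cite{fujishige80} and
Groenevelt~\cite{groenevelt} applies to general polymatroids; see
also~\cite[Section~8.2]{fujishige}, and~\cite{frank} for its history. Bach's
proof~\cite[Section~9.1]{bach} is short because it invokes a prior theorem: the
level sets of the solution minimize a parametric family of submodular functions
(compare~\cite{chambolle} for total variation). To reach
Theorem~\ref{thm:main} this way, one needs that theorem and the Lov\'asz
extension. One must also pass from base polytopes to polymatroids, and
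translate cuts and subnetworks into submodular minimizers, restrictions and
contractions. Closely related flow problems are solved by parametric maximum
flows~\cite{gallo,hochbaum} and arise as balanced flows in market
equilibria~\cite{devanur}. The analysis of the latter in~\cite{darwish} also
sorts the vertices by residual and argues on each side of a threshold. Our
proof needs none of these steps, because it never determines where the
residuals lie.

The two devices that we use are classical. Comparing two flows through a cycle
of their difference is a standard technique~\cite{ahuja}, used for convex costs
in~\cite{vegh}, for example. Moving two points toward each other is the
exchange inequality of discrete convex analysis~\cite{murota}. What we have not
seen in earlier analyses of this algorithm is their combination: the exchange
takes place between the solutions of two different problems, and the maximum
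flow supplies its direction.

\subsection{Computation of the Dual Norm}
Duality gaps require the dual norm
$\Omega^*(\kappa)\defin\max\{z^\top\kappa:\Omega(z)\le1\}$. As before, we may
assume $\kappa\ge0$. Algorithm~\ref{alg:dual} computes this quantity by
following only the sink side of each cut. Its analysis, in
Appendix~\ref{app:norm}, is not needed for Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{Dual norm, after \cite{mairal}.}\label{alg:dual}
Take a network $G$ that represents $\GG$, and return $\texttt{dualNorm}(G)$.

\smallskip
\textbf{Function} \texttt{dualNorm}$(G)$
\begin{algorithmic}[1]
\STATE $\tau\leftarrow\sum_{j\in V_u}\kappa_j\big/\sum_{g\in V_{gr}}\eta_g$.
\STATE Find a maximum flow $\varphi$ with capacities $\tau\eta_g$ on the source
arcs and $\kappa_j$ on the sink arcs.
\STATE If $\bar\varphi_j=\kappa_j$ for all $j\in V_u$, return $\tau$.
\STATE Define $G^-$ from a minimum cut as in Algorithm~\ref{alg:prox}, and
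return \texttt{dualNorm}$(G^-)$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}
The flow algorithm for overlapping $\ell_\infty$-norms is exact because no
optimal flow crosses the cut that it computes, and one cycle is enough to see
this. The argument does not depend on the arrangement of the inner arcs, so
simplified graphs require no extra work. It also accommodates the improved
projection step without change.

\appendix
\section{Duality on Canonical and Equivalent Graphs}\label{app:dual}
We use the following two textbook facts~\cite{ford,ahuja}.
\begin{description}
\item[Flow decomposition.] A non-negative function on the arcs of a finite
directed multigraph that is conserved at every vertex is a sum of positive
multiples of simple directed cycles. Merging $s$ and $t$ shows that every flow
is a sum of flows along $s$--$t$ paths and along cycles of inner arcs.
\item[Max-flow/min-cut.] A maximum flow saturates every arc from the source
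side to the sink side of any minimum cut. It vanishes on every arc in the
opposite direction.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We first observe that
\begin{equation}\label{eq:support}
  \max_{y\in K}z^\top y=\lambda\Omega(z)\qquad\text{for all } z\ge0 .
\end{equation}
Indeed, the paths of a flow that begin with $(s,g)$ carry at most
$\lambda\eta_g$ in total, and they reach $t$ through variables of $g$. Equality
is attained by sending $\lambda\eta_g$ from each group $g$ to a variable of $g$
at which $z$ is largest.

Let $w=u-x$. Then $w\ge0$, for if $x_j>u_j$, slightly reducing the flow on a
path that ends with $(j,t)$ would lower the cost. Since $x$ is the projection
of $u$ onto $K$, it maximizes $w^\top y$ over $y\in K$. By~\eqref{eq:support},
$w^\top x=\lambda\Omega(w)$, while
$z^\top x\le|z|^\top x\le\lambda\Omega(z)$ for every $z\in\Real^p$. Thus
$u-w=x$ is a subgradient of $\lambda\Omega$ at $w$, which means that $w$
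solves~\eqref{eq:prox}.
\end{proof}
This is the usual proof of Moreau's decomposition~\cite{moreau}, written for
flows.

\section{Convergence Analysis}
For the flow $\varphi$ and the cut computed in one call of either algorithm,
the max-flow/min-cut theorem gives four properties:
\begin{itemize}
\item[(P1)] There is no arc from $V^+$ to $V^-$, since an inner arc cannot be
saturated.
\item[(P2)] $\varphi$ vanishes on the arcs from $V^-$ to $V^+$.
\item[(P3)] $\varphi$ saturates the source arcs that enter $V^-$.
\item[(P4)] $\varphi$ saturates the sink arcs that leave $V^+$.
\end{itemize}

\subsection{Computation of the Proximal Operator}\label{app:prox}
In this subsection $G$ is an arbitrary network, not necessarily one that
represents a family of groups.

\begin{proposition}[Convergence of Algorithm~\ref{alg:prox}]\label{prop:conv}
If $V\ne\emptyset$, then \textup{\texttt{computeFlow}}$(G)$ stops after at most
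$2|V|-1$ calls, and $O(|V|^4)$ arithmetic operations suffice.
\end{proposition}
\begin{proof}
If $V^-=\emptyset$, then $\bar\varphi=\gamma$ by (P4). If $V^+=\emptyset$, then
(P3) gives $\sum_j\bar\varphi_j=\lambda\sum_g\eta_g\ge\sum_j\gamma_j$, and
$\bar\varphi\le\gamma$ again forces $\bar\varphi=\gamma$. So both parts are
non-empty whenever line~4 is reached. The calls therefore form a binary tree
with at most $|V|$ leaves. Each call needs one projection, which takes linear
time~\cite{brucker}, and one maximum flow with a minimum cut, which takes
$O(|V|^3)$ operations~\cite{goldberg}.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}[Optimal flows do not cross the cut]\label{lem:cycle}
Let $\gamma$, $\varphi$, $V^+$ and $V^-$ be computed by one call to
\textup{\texttt{computeFlow}}$(G)$. Then every optimal flow $\xi$ of $G$
vanishes on the arcs from $V^-$ to $V^+$.
\end{lemma}
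\begin{proof}
Suppose that $\xi$ is positive on such an arc $a$, and let $x=\bar\xi$. Merge
$s$ and $t$ into one vertex $o$. Form a directed multigraph $D$ by keeping the
arcs on which $\xi>\varphi$, reversing those on which $\xi<\varphi$, and
deleting the others. By (P2), $a$ is an arc of $D$. The weights $|\xi-\varphi|$
are conserved at every vertex of $D$, so $a$ lies on a simple cycle $Z$ of $D$.

The cycle $Z$ must enter $V^-$. By (P1) and (P2), $D$ has no arc from $V^+$ to
$V^-$, and by (P3) it has no source arc into $V^-$. Hence $Z$ enters $V^-$ from
$o$, along the reverse of a sink arc $(k,t)$, and
\[
  x_k<\bar\varphi_k\le\gamma_k .
\]
After traversing $a$, the cycle stays in $V^+$ until its only visit to $o$. If
it arrives there along a reversed source arc, put $d=e_k$, the $k$-th unit
vector. Otherwise it arrives along a sink arc $(i,t)$ with $i\in V^+$. In that
case put $d=e_k-e_i$, and note that (P4) gives
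\[
  x_i>\bar\varphi_i=\gamma_i .
\]
In both cases, $d^\top(x-\gamma)<0$.

Let $\varepsilon>0$ be small. Moving $\xi$ by $\varepsilon$ toward $\varphi$ on
every arc of $Z$ preserves conservation, and it keeps each value between those
of $\xi$ and $\varphi$. The result is a flow, so $x+\varepsilon d\in K$.
Moreover $\gamma-\varepsilon d\in R$: its entries lie between those of $\gamma$
and $x$, which both belong to $R$, and its sum is at most that of $\gamma$.
Since $x$ minimizes $f$ on $K$ and $\gamma$ minimizes $f$ on $R$,
\[
  0\ \le\ \big[f(x+\varepsilon d)-f(x)\big]
        +\big[f(\gamma-\varepsilon d)-f(\gamma)\big]
  \ =\ \varepsilon\,d^\top(x-\gamma)+\varepsilon^2\|d\|_2^2 .
\]
The right-hand side is negative for small $\varepsilon$, a contradiction.
\end{proof}

\begin{proposition}[Correctness of Algorithm~\ref{alg:prox}]\label{prop:corr}
\textup{\texttt{computeFlow}}$(G)$ returns the optimal sink vector of $G$.
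\end{proposition}
\begin{proof}
We use induction on $|V|$. If $\bar\varphi=\gamma$, then $\gamma$ belongs to
$K$ and minimizes $f$ on $R\supseteq K$, so it is optimal. Otherwise, by (P1)
and Lemma~\ref{lem:cycle}, an optimal flow of $G$ consists of a flow on $G^+$
and a flow on $G^-$. Conversely, every such pair is a flow on $G$, and the two
costs add up. Both members of the pair are therefore optimal. The networks
$G^+$ and $G^-$ are smaller than $G$, so the recursive calls return their
optimal sink vectors.
\end{proof}

Propositions~\ref{prop:conv} and~\ref{prop:corr}, together with
Lemma~\ref{lem:dual}, prove Theorem~\ref{thm:main}. The additivity of costs
used in the last proof also justifies processing connected components
separately, as the implementation of~\cite{mairal} does.

\subsection{Computation of the Dual Norm}\label{app:norm}
\begin{proposition}[Convergence and correctness of Algorithm~\ref{alg:dual}]
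If $G$ represents $\GG$ and $\kappa\ge0$, then Algorithm~\ref{alg:dual} returns
$\Omega^*(\kappa)$ after at most $|V|$ maximum flow computations.
\end{proposition}
\begin{proof}
By (P1) and induction, no inner arc of the original network enters the current
vertex set from outside. This set thus contains every group that contains one
of its variables.

Consider a call that reaches line~4. Some variable $j$ has
$\bar\varphi_j<\kappa_j$, and it lies in $V^-$ by (P4). Hence $V^-$ contains a
variable and a group, and the next value of $\tau$ is well defined. By
(P1)--(P4),
\[
  \tau\sum_{g\in V_{gr}\cap V^-}\eta_g
  =\sum_{j\in V_u\cap V^-}\bar\varphi_j
  <\sum_{j\in V_u\cap V^-}\kappa_j .
\]
So $\tau$ strictly increases at the next call. In particular $V^-\ne V$, which
gives the bound on the number of calls.

Let $\tau^\star$ be the value returned, and let $W$ be the last vertex set.
Restrict each earlier maximum flow to the part $V^+$ discarded at its call, and
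add the last maximum flow. By (P1), (P2) and (P4), this gives a flow with sink
vector $\kappa$ and with at most $\tau^\star\eta_g$ on each arc $(s,g)$.
Applying~\eqref{eq:support} with $\tau^\star$ in place of $\lambda$, we get
$z^\top\kappa\le|z|^\top\kappa\le\tau^\star\Omega(z)$ for all $z$. Thus
$\Omega^*(\kappa)\le\tau^\star$.

Conversely, let $z\ne0$ be the indicator vector of the variables in $W$. Only
groups in $W$ meet its support, so
$\tau^\star\Omega(z)\le\tau^\star\sum_{g\in\GG\cap W}\eta_g=z^\top\kappa$. Thus
$\Omega^*(\kappa)\ge\tau^\star$.
\end{proof}

\end{document}
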